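# Bayesian estimation of level sets with flat parts: the exact range of consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gayraud and Rousseau obtained consistent Bayes estimates of a level set $\{f\ge\lambda\}$ from Voronoi priors, when the flat part $\{f=\lambda\}$ has measure zero. We determine how far this restriction can be relaxed, for densities on the unit square and the symmetric difference loss. It cannot be removed: no estimator is consistent at every continuous density. We then consider the estimators that are consistent outside the flat part at every bounded density. One of them is consistent on a given class of bounded densities if and only if the class satisfies an explicit condition on dyadic averages. Whenever this condition holds, some Voronoi prior of Gayraud and Rousseau's type, depending on the class and on $\lambda$, gives an almost surely consistent Bayes estimate. No single prior of this type works at all levels, even for step densities.

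**Résumé**

Aucun estimateur de $\{f\ge\lambda\}$ ne converge, en mesure de la différence symétrique, pour toutes les densités continues sur le carré. Parmi les estimateurs qui convergent hors du palier $\{f=\lambda\}$ pour toute densité bornée, nous caractérisons les classes de densités bornées où la convergence est possible. Elle y est obtenue par un estimateur bayésien, dont la loi a priori de Voronoi dépend de la classe et de $\lambda$.

**Key words:** Bayesian nonparametrics, level sets, flat parts, universal consistency, complete class, Voronoi tessellation.

**AMS subject classification.** Primary: 62G05, 62G20; Secondary: 62C07, 62C10.

## 1 Introduction

This paper concerns the estimation of the level set of a density which may be constant at the level of interest. We observe an i.i.d. sample $X^{(n)}=(X_1,\dots,X_n)$ from a density $f$ with respect to the Lebesgue measure $\mu$ on $E=[0,1]^2$. For a given $\lambda>0$, the level set and the flat part are
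$$G(f)=\{x\in E: f(x)\ge\lambda\},\qquad S(f)=\{x\in E: f(x)=\lambda\}.$$

Gayraud and Rousseau, in *Nonparametric Bayesian estimation of level sets* (hereafter GR), use priors on densities that are constant on Voronoi tiles. Their Proposition 2 deduces consistency of the Bayes estimate of $G(f)$ from consistency of the posterior. Its hypothesis is written $\mu(\partial G(f))=0$, and its proof uses $\mu(S(f))=0$. They note that only the flat part can be badly estimated, and they give a heuristic argument and a simulation suggesting that it is. This leaves open whether the difficulty lies in their prior, in the Bayesian method, or in the problem itself.

Most of the literature also excludes flat parts; see Tsybakov (1997), Cadre (2006) and Mason and Polonik (2009). On the Bayesian side, Gayraud and Rousseau (2005) study rates of convergence, while Buch, Dewaskar and Dunson (2024) and Bariletto and Walker (2026) obtain consistent clusters from uniform convergence of the density. The closest work is that of Rigollet and Vert (2009), who allow flat parts. They observe that a plug-in estimator can fail on them, and they repair it by shifting the threshold by a vanishing offset. This gives minimax rates under Hölder smoothness of known order and a margin condition. Le Cam and Schwartz (1960) and Dembo and Peres (1994) give abstract criteria for the existence of consistent estimates and tests. We know of no earlier result that decides which flat parts can be recovered, or whether a Bayes estimate can recover them.

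We prove three results.

1. No estimator is consistent at every continuous density (Theorem 1).
2. Call an estimator *regular* if it is consistent outside the flat part at every bounded density. We characterise the classes of bounded densities on which a regular estimator can be consistent. On each of them, a Bayes estimate with a prior satisfying the conditions of GR is almost surely consistent (Theorem 2). Some of these classes defeat every dyadic histogram with a deterministic resolution and vanishing offset.
3. The prior must be built for the level. Every prior satisfying the conditions of GR fails at some levels, even for densities whose level sets are polygonal (Theorem 3).

The first proof uses random fine perturbations and a diagonal argument, in the spirit of Devroye (1983) and Adams and Nobel (1998). The prior of Theorem 2 is built on finite nets, as in Ghosal, Ghosh and van der Vaart (2000). Its new feature is that a density may have a finer resolution when its level set is larger. The analysis uses an increment argument resembling the strong regularity lemma of Alon et al. (2000). The third proof combines the martingale argument of Doob (1949) with the uniformity of posterior quantiles under the prior (Cook, Gelman and Rubin, 2006).

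Section 2 recalls the priors and the Bayes estimate. Section 3 states the results and Section 4 discusses them. The proofs are in Section 5, except for one lemma which is proved in the appendix.

## 2 Definition of the Bayesian estimate

### 2.1 The priors

Points $\xi=(\xi_1,\dots,\xi_K)$ of $E$ generate Voronoi tiles $V_1,\dots,V_K$. Together with marks $\theta_1=0,\theta_2,\dots,\theta_K$, they define the density
$$f_{\theta,\xi}=\frac{\sum_i e^{\theta_i}\mathbf 1_{V_i}}{\sum_i e^{\theta_i}\mu(V_i)}.$$
Write $d_{ij}=\|\xi_i-\xi_j\|$. GR consider the priors $\pi$ on $(K,\xi,\theta)$ with the following properties.

**C1** The support of $K$ is $\{3,4,\dots\}$. For each $\tau>0$ there is $c>0$ such that $\pi(K\ge\tau n/\log n)\le e^{-cn}$ for large $n$.

**C2** Given $K$, the law of $\xi$ is absolutely continuous on $E^K$.

**C3** Given $\xi$, the law of $(\theta_2,\dots,\theta_K)$ is absolutely continuous. There are constants $\alpha,\beta,r>0$ such that $\pi(|\theta_i-\theta_j|>n^\beta d_{ij}^\alpha\mid\xi)\le e^{-nr}$ for neighbouring tiles.

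Their main example $\pi_0$ has Poisson points, which we condition on $K\ge3$, and nondegenerate Gaussian marks.

### 2.2 Loss function and Bayes estimate

The loss is $L(G,G')=\mu(G\triangle G')$. Writing $g$ for a density drawn from the posterior, the Bayes estimate is
$$\hat G^\pi_\lambda=\{y\in E:\ \pi(g(y)\ge\lambda\mid X^{(n)})\ge 1/2\}.$$

A general estimator is a sequence of sets $\hat G_n\subset E$ whose indicators are jointly measurable in the point and the sample. It is *consistent* at $f$ if $\mathbb E_fL(\hat G_n,G(f))\to0$, and *strongly consistent* if the loss tends to zero almost surely. The posterior is *strongly consistent* at $f$ if $\pi(\|g-f\|_1>\varepsilon\mid X^{(n)})\to0$ almost surely for every $\varepsilon>0$. This is equivalent to strong consistency in Hellinger distance.

Let $\mathcal B$ be the set of bounded densities, and let $\mathcal B_k$ consist of those bounded by $k$.

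**Definition 1** *An estimator is regular if $\mathbb E_f\,\mu\big((\hat G_n\triangle G(f))\setminus S(f)\big)\to0$ for every $f\in\mathcal B$.*

The Bayes estimate is regular whenever the posterior is strongly consistent on $\mathcal B$; see Lemma 1.

## 3 Main results

We begin with a lower bound that holds for all estimators.

**Theorem 1** *Let $\hat G_n$ be consistent at every positive Lipschitz density whose flat part has measure zero. For every $\varepsilon>0$ there are a positive continuous density $f$ and integers $n_0<n_1<\cdots$ such that*
$$\mu(S(f))\ge\min(1,1/\lambda)-\varepsilon,\qquad \mu(\hat G_{n_k}\cap S(f))\to0\quad\text{a.s. under } f.$$
*In particular, no estimator is consistent at every continuous density.*

Every level set has measure at most $\min(1,1/\lambda)$. Along the subsequence, the estimator therefore misses almost all of a level set of almost maximal size.

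We next describe what remains possible. A dyadic square of *generation* $j$ has side $2^{-j}$. Let $f_j(x)$ be the average of $f$ over the square of generation $j$ containing $x$. For $m\ge k\ge1$, put
$$D_{k,m}(f)=\{x\in E:\ f_j(x)\le\lambda-1/k\ \text{ for all } k\le j\le m\}.$$
This is the set on which $f$ appears to lie below the level at every generation from $k$ to $m$.

**Definition 2** *A window is a map $\varphi:\mathbb N\to\mathbb N$ with $\varphi(k)\ge k$. The class $\mathcal R(\varphi)$ consists of all $f\in\mathcal B$ such that*
$$\mu\big(S(f)\cap D_{k,\varphi(k)}(f)\big)\to0\quad\text{as } k\to\infty.\tag{1}$$

No rate is required in (1), and the convergence need not be uniform in $f$. Only the window is common to the class.

**Theorem 2** *Fix $\lambda>0$. For any $\mathcal F\subset\mathcal B$, the following are equivalent.*

*(i) Some regular estimator is consistent at every $f\in\mathcal F$.*

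*(ii) $\mathcal F\subset\mathcal R(\varphi)$ for some window $\varphi$.*

*(iii) Some prior satisfying **C1–C3** has a posterior that is strongly consistent at every $f\in\mathcal B$, and a Bayes estimate $\hat G_\lambda^\pi$ that is strongly consistent at every $f\in\mathcal F$.*

**Corollary 1** *Fix $\lambda>0$.*

*(a) There is one prior satisfying **C1–C3** whose Bayes estimate is strongly consistent at every bounded density with $\mu(S(f)\cap\partial G(f))=0$, and at every Hölder density of every order.*

*(b) For every regular estimator, some prior satisfying **C1–C3** has a Bayes estimate that is strongly consistent on a subset of $\mathcal B$ strictly containing the subset where that estimator is consistent.*

Thus, as regards consistency on $\mathcal B$, these Bayes estimates form a complete class among regular estimators, and none of them is best. Part (a) covers both readings of the hypothesis of GR. The next result shows that its prior has to depend on $\lambda$.

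**Theorem 3** *Let $\pi$ satisfy **C1–C3**. For $\pi$-almost every $f$, and for every value $\lambda$ that $f$ takes on a tile,*
$$\limsup_{n\to\infty}\ \mathbb E_f\,\mu\big(\{f=\lambda\}\setminus\hat G^\pi_\lambda\big)\ \ge\ \tfrac12\,\mu\{f=\lambda\}>0.\tag{2}$$
*The levels at which (2) holds for some density $f_{\theta,\xi}$ include a set of positive Lebesgue measure. For $\pi_0$ they include almost every $\lambda>0$.*

Here $G(f)$ is a finite union of polygons, and the posterior is consistent at $\pi$-almost every $f$ by Doob's theorem. Hence the hypothesis of Proposition 2 of GR must be read as $\mu(S(f))=0$, as in its proof. With the topological boundary, the proposition would be false.

To establish posterior consistency we use the following consequence of a standard result. Write $\mathcal J(f,g)=\int f\log(f/g)\,d\mu$.

**Theorem 2 of Ghosal, Ghosh and Ramamoorthi (1999).** *Suppose that $\pi(\mathcal J(f,g)<\varepsilon)>0$ for all $\varepsilon>0$. Suppose also that there are sets $\mathcal G_n$ with $\pi(\mathcal G_n^c)\le c_1e^{-c_2n}$ for some $c_1,c_2>0$, whose $L^1$ covering numbers at each fixed radius are $e^{o(n)}$. Then the posterior is strongly consistent at $f$.*

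## 4 Remarks

### 4.1 Generality of condition (ii)

If $x\in S(f)\setminus\partial G(f)$, then $x$ is interior to $G(f)$, so $f_k(x)\ge\lambda$ for large $k$. The window $\varphi(k)=k$ therefore covers all bounded densities with $\mu(S(f)\cap\partial G(f))=0$.

Markov's inequality gives $\mu(S(f)\cap D_{k,m}(f))\le k\|f_m-f\|_1$. As $m\to\infty$, this tends to zero uniformly on any relatively compact subset of $L^1$. Every such subset of $\mathcal B$ thus satisfies (ii). Examples are Hölder balls, single densities, and the densities with a prescribed modulus of continuity.

Condition (ii) is also stable under countable unions: given windows $\varphi_1,\varphi_2,\dots$, take $\varphi(k)=\max_{i\le k}\varphi_i(k)$.

These facts and Theorem 2 prove Corollary 1(a). For (b), take the bounded densities at which the given estimator is consistent, and add the density supplied by Theorem 1.

### 4.2 Comparison with offsets

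Let $\hat f_n$ be the histogram of generation $m_n$, and consider the estimator $\{\hat f_n\ge\lambda-t_n\}$, with deterministic $m_n\to\infty$ and $t_n\to0$. No such estimator is consistent on the whole of $\mathcal R(\varphi)$ for $\varphi(k)=2k$.

To see this, start from a dyadic step density that equals $\lambda$ exactly on one dyadic square. Choose $n_l\to\infty$, $l\ge1$, such that $t_{n_l}<\lambda4^{-l}$. We also require that $b_l=m_{n_l}$ exceed both $l$ and the generation of the initial density, and that $b_{l+1}>b_l+l$.

At stage $l$, consider each square of generation $b_l-1$ in the current flat part. In each of its four children, select one square of generation $b_l+l$. Set the density to $0$ on two of the selected squares and to $2\lambda$ on the other two.

The limit $f$ has $\mu(S(f))>0$. For $x\in S(f)$ and large $j$, we have $f_j(x)=\lambda$ unless $b_l\le j<b_l+l$ for some $l$. Hence $f\in\mathcal R(\varphi)$. However, half of $S(f)$ lies in squares of generation $b_l$ with average $\lambda(1-4^{-l})$. On each of these, $\hat f_{n_l}$ is at most its mean with probability at least $1/4$ for large $l$. Indeed, a binomial $(n,p)$ variable with $p>1/n$ reaches its mean with probability above $1/4$ (Greenberg and Mohri, 2014), and this applies to the count outside the square. The risk at $n_l$ is therefore at least $\mu(S(f))/8$.

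### 4.3 The role of regularity

Regularity cannot be dropped from (i). For $\lambda>1$, consider the densities $\lambda\mathbf 1_C$ with $\mu(C)=1/\lambda$. Thresholding a universally $L^1$-consistent histogram at $\lambda/2$ is consistent on this class.

Yet the class violates (ii). Given $\varphi$, choose dyadic rationals $s_l\in(0,1)$ with $\prod_l(1-s_l)=1/\lambda$, and start from $E$. At stage $l$, take $k_l\ge1/(\lambda s_l)$ beyond all generations used so far. From each remaining square of generation $\varphi(k_l)$, remove dyadic squares forming a proportion $s_l$ of it. The limit set $C$ satisfies $D_{k_l,\varphi(k_l)}(\lambda\mathbf 1_C)=E$ for every $l$.

## 5 Proofs

### 5.1 Proof of Theorem 1

All densities in this proof depend only on the first coordinate, and we regard them as functions on $[0,1]$. We may assume that $\varepsilon<\min(1,1/\lambda)$.

Choose a positive piecewise linear density $f^{(0)}$ whose flat part $F_0$ has measure at least $\min(1,1/\lambda)-\varepsilon/2$, and which exceeds $\lambda$ on some interval $R$. Let $\psi$ be a Lipschitz density supported in $R$. Put $\varepsilon_k=2^{-k}\varepsilon/12$ and $n_{-1}=1$.

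Suppose that $f^{(k)}$ is a positive Lipschitz density which exceeds $\lambda$ on $R$, and that its flat part $F_k$ is a finite union of intervals and points. Let $v(x)$ be the distance from $x$ to $[0,1]\setminus F_k$. For a Lipschitz function $u$ with $0\le u\le1/\varepsilon_k$, define
$$T_u=f^{(k)}-\delta vu+\delta\psi\int vu .$$
Fix $\delta>0$ so small that, for all such $u$,
$$\|T_u-f^{(k)}\|_\infty\le2^{-k-2}\min\big(\inf f^{(0)},\,1/n_{k-1}\big).\tag{3}$$
The next density $f^{(k+1)}$ will be one of the $T_u$. By (3), all these functions are then densities bounded below by $\frac12\inf f^{(0)}$.

The density $T_1$ has a null flat part and is below $\lambda$ almost everywhere on $F_k$. By hypothesis, there is $n_k>n_{k-1}$ such that
$$\mathbb E_{T_1}\mu(\hat G_{n_k}\cap F_k)<\varepsilon_k.$$

We now imitate $T_1$ by a density that keeps most of $F_k$ flat. Let the $\omega_i$ be independent Bernoulli variables with mean $\varepsilon_k$, and put
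$$u_N(x)=\varepsilon_k^{-1}\sum_{i=0}^N\omega_i\,(1-|Nx-i|)_+ .$$
Then $u_N(x)$ has mean $1$, lies in $[0,1/\varepsilon_k]$, and is nonzero with probability at most $2\varepsilon_k$. Its values at points that are pairwise at least $2/N$ apart are independent. In particular $\int vu_N\to\int v$ in probability. For distinct $x_1,\dots,x_{n_k}$, it follows that
$$\mathbb E_\omega\prod_lT_{u_N}(x_l)\longrightarrow\prod_lT_1(x_l)\qquad(N\to\infty).$$
By dominated convergence, $\mathbb E_\omega\mathbb E_{T_{u_N}}\mu(\hat G_{n_k}\cap F_k)<\varepsilon_k$ for large $N$. Some realisation $u$ therefore satisfies
$$\mathbb E_{T_u}\mu(\hat G_{n_k}\cap F_k)+\mu\{u\ne0\}<3\varepsilon_k.\tag{4}$$
Set $f^{(k+1)}=T_u$. Its flat part is $F_{k+1}=F_k\cap\{vu=0\}$, so the induction continues.

By (3), $f^{(k)}$ converges uniformly to a positive continuous density $f$, and $n_k\|f-f^{(k+1)}\|_1\le2^{-k}$. The sequence is nonincreasing on $F_0$, nondecreasing on $R$, and constant elsewhere. Hence $S(f)=\bigcap_kF_k$, and (4) gives $\mu(S(f))\ge\mu(F_0)-\varepsilon/2$. Finally,
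$$\mathbb E_f\,\mu(\hat G_{n_k}\cap S(f))\le3\varepsilon_k+n_k\|f-f^{(k+1)}\|_1\le3\varepsilon_k+2^{-k}.$$
The right side is summable, which gives the almost sure convergence. ∎

### 5.2 Proof of Theorem 2: (iii) implies (i), and (i) implies (ii)

The first implication follows from the argument of Section 5.2 of GR, which we recall.

**Lemma 1** *If the posterior is strongly consistent at $f$, then $\mu((\hat G_\lambda^\pi\triangle G(f))\setminus S(f))\to0$ almost surely.*

*Proof.* Let $y$ be misclassified, with $|f(y)-\lambda|\ge\delta$. With posterior probability at least $1/2$, we have $|g(y)-f(y)|\ge\delta$. The measure in the statement is therefore at most
$$\mu\{0<|f-\lambda|<\delta\}+\frac2\delta\,\mathbb E^\pi\big[\|g-f\|_1\mid X^{(n)}\big].$$
Let $n\to\infty$, and then $\delta\to0$. ∎

The second implication follows from a lower bound on the risk.

**Lemma 2** *For every regular estimator there is a window $\varphi$ such that, for all $k\ge1$ and all $f\in\mathcal B_k$,*
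$$\sup_{n\ge k}\mathbb E_fL(\hat G_n,G(f))\ \ge\ \mu\big(S(f)\cap D_{k,\varphi(k)}(f)\big)-1/k.$$

*Proof.* Fix $k$, and give $\mathcal B_k$ the weak-* topology of $L^\infty$, in which it is compact. For bounded measurable $\Phi$, the map $f\mapsto\mathbb E_f\Phi(X^{(n)})$ is continuous on $\mathcal B_k$. This is clear when $\Phi$ is a product of functions of single observations. It extends to all $\Phi$ because such products span a dense subspace of $L^1(E^n)$, and the joint densities are bounded by $k^n$.

Let $g\in\mathcal B_k$. As $m\to\infty$, the sets $D_{k,m}(g)$ decrease to a set on which $g\le\lambda-1/k$ almost everywhere, since $g_j\to g$ almost everywhere. By regularity, we can choose first $n(g)\ge k$ and then $m(g)\ge k$ such that
$$\mathbb E_g\,\mu\big(\hat G_{n(g)}\cap D_{k,m(g)}(g)\big)<1/k.$$
Let $U(g)$ be the set of $f\in\mathcal B_k$ satisfying
$$D_{k,m(g)}(f)\subset D_{k,m(g)}(g)\quad\text{and}\quad\mathbb E_f\,\mu\big(\hat G_{n(g)}\cap D_{k,m(g)}(g)\big)<1/k.$$
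This is a neighbourhood of $g$. The second condition is open by the continuity just proved. The first holds as soon as finitely many dyadic averages, which exceed $\lambda-1/k$ for $g$, also exceed it for $f$.

Cover $\mathcal B_k$ by finitely many sets $U(g)$, and let $\varphi(k)$ be the largest of the corresponding $m(g)$. For each $f\in\mathcal B_k$ there is then an $n\ge k$ with
$$\mathbb E_f\,\mu\big(\hat G_n\cap D_{k,\varphi(k)}(f)\big)<1/k.$$
Since $S(f)\subset G(f)$, the lemma follows. ∎

### 5.3 Proof of Theorem 2: (ii) implies (iii)

Fix a window $\varphi$. The main step is to construct finite sets of densities in which a candidate that wrongly excludes much of the flat part is beaten in likelihood by another candidate.

**Lemma 3** *For each integer $k\ge\max(\lambda,2)$, there are a finite set $\mathcal M_k$ of positive dyadic step densities that never take the value $\lambda$, integers $j(g)\ge k$ for $g\in\mathcal M_k$, and a number $\eta_k\in(0,1/k]$, with the following properties.*

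*(a) Let $q$ be a positive dyadic step density that never takes the value $\lambda$. For all large $k$, some $g\in\mathcal M_k$ has $\|\log g-\log q\|_\infty\le1/k$.*

*(b) For $f\in\mathcal B_k$ and $g\in\mathcal M_k$, put*
$$A(f,g)=\{\lambda/2\le g<\lambda\}\setminus D_{j(g),\varphi(j(g))}(f).$$
*If $\mu(A(f,g))\ge1/k$, then some $g'\in\mathcal M_k$ has $\int f\log(g'/g)\,d\mu\ge\eta_k$.*

The proof is given in the appendix. We now turn these sets into a prior.

**1. The components.** Choose strictly increasing integers $m_k\ge k$ such that every $g\in\mathcal M_k$ is constant on the squares of generation $m_k$. Put
$$K_k=4^{m_k},\qquad\Lambda_k=1+\max_{g\in\mathcal M_k}\|\log g\|_\infty .$$
For each $K\ge3$, fix a configuration $\xi^K$ of $K$ distinct interior points of $E$. When $K=K_k$, take the centres of the squares of generation $m_k$, so that the tiles are these squares.

To meet **C1** and **C3**, we add for each $K$ a *filler* density. It takes a value slightly below $1$ on one smallest tile of $\xi^K$, and a value slightly above $1$ elsewhere. We take these values so close to $1$ that
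$$|\theta_i-\theta_j|<d_{ij}\ \ (i\ne j),\qquad\|f_{\theta,\xi}-1\|_\infty<\tfrac12,\qquad\|f_{\theta,\xi}-1\|_\infty<\tfrac12|\lambda-1|\ \text{ if }\lambda\ne1.\tag{5}$$

Each filler and each element of $\mathcal M_k$ has the form $g=f_{\theta^g,\xi^K}$. The *component* of $g$ is the law under which $\xi$ and $(\theta_2,\dots,\theta_K)$ are independent and uniform on closed balls of radius $r_K$ about $\xi^K$ and $\theta^g$. We call the resulting densities $\tilde g$ its *members*.

Given $\delta_K>0$, a sufficiently small $r_K$ ensures two things. First, outside a fixed set $Z_K$ with $\mu(Z_K)\le\delta_K$, no point changes tile. Second, the value of $\tilde g$ on each tile is within a factor $e^{\delta_K}$ of the value of $g$ on the corresponding tile. There are finitely many components for each $K$. We can therefore choose $\delta_K\le1/K$ and $r_K$ so that:

- the values of the members stay at a positive distance from $\lambda$, on the same side as the corresponding values of $g$;
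- $\|\tilde g-g\|_1\le1/K$ for all members;
- the members of the filler component satisfy (5);
- $\delta_K(1+2k\Lambda_k)\le\eta_k/8$ when $K=K_k$.

For $g\in\mathcal M_k$ and $K=K_k$, every member satisfies $|\log\tilde g|\le\Lambda_k$ and
$$|\log\tilde g-\log g|\le\delta_K+2\Lambda_k\mathbf 1_{Z_K}.\tag{6}$$

**2. The weights.** Let $P_n$ be the empirical measure and $P$ the true distribution. Let $\Omega_{n,k}$ be the event that
$$\max_{g\in\mathcal M_k}|(P_n-P)\log g|\le\eta_k/8\quad\text{and}\quad2\Lambda_k|(P_n-P)(Z_{K_k})|\le\eta_k/8.$$
By Hoeffding's inequality, there are increasing integers $n_k\ge\sum_{l\le k}|\mathcal M_l|$, not depending on $f$, such that
$$\mathbb P_f(\Omega_{n,k}^c)\le2^{-k}n^{-2}\quad\text{and}\quad|\mathcal M_k|e^{-n\eta_k/4}\le2^{-k}/n\qquad\text{for all } n\ge n_k.\tag{7}$$
Let $B_k$ bound all the ratios $|\theta_i-\theta_j|/d_{ij}$ in the components of $\mathcal M_k$. Give the filler component with $K$ tiles the weight $e^{-K^2}$. Give the components of $\mathcal M_k$ equal weights, with total
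$$W_k=2^{-k}(2e^{\Lambda_k})^{-n_k}e^{-K_k^2-B_k}.$$
Let $\pi$ be the normalised mixture.

Conditions **C1** and **C2** are immediate. Condition **C3** holds with $\alpha=\beta=r=1$. Indeed, the event $|\theta_i-\theta_j|>nd_{ij}$ requires a component of some $\mathcal M_k$ with $n<B_k$. Given $\xi$, those components have total probability at most $e^{-B_k}\le e^{-n}$.

**3. Consistency of the posterior.** Let $f\in\mathcal B$. By bounded convergence,
$$\mathcal J(f,f_j)=\int f\log f\,d\mu-\int f_j\log f_j\,d\mu\to0.$$
Fix a positive dyadic step density $q_0$ that avoids $\lambda$. For all but finitely many $s\in(0,1)$, the density $q=(1-s)f_j+sq_0$ also avoids $\lambda$, and
$$\mathcal J(f,q)\le\mathcal J(f,f_j)-\log(1-s).$$
By Lemma 3(a) and (6), for large $k$ there is a component all of whose members satisfy $\mathcal J(f,\tilde g)\le\mathcal J(f,q)+2/k$. So every Kullback–Leibler neighbourhood of $f$ has positive prior mass.

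Let $\mathcal G_n$ consist of the members of the filler components with $K\le n$, and of the components of those $\mathcal M_k$ with $n_k\le n$. Since $\Lambda_k\ge1$, we have $\pi(\mathcal G_n^c)=O(e^{-n})$. There are at most $2n$ components in $\mathcal G_n$. Those with $K>1/\delta$ each lie in one $L^1$ ball of radius $\delta$, and the finitely many others have compact supports. The covering number at radius $\delta$ is thus at most $2n+C(\delta)$. By the theorem recalled in Section 3, the posterior is strongly consistent at $f$.

**4. The flat part.** Let $f\in\mathcal R(\varphi)$ and $S=S(f)$. By Lemma 1, we may assume that $\mu(S)>0$, and it remains to control
$$\mu(S\setminus\hat G^\pi_\lambda)\le2\,\mathbb E^\pi\big[\mu(S\cap\{\tilde g<\lambda\})\mid X^{(n)}\big].\tag{8}$$
Fix an integer $k_0\ge\max(\lambda,2,\|f\|_\infty)$. We divide the components into five groups.

*Components with $K<K_{k_0}$.* Their values are bounded away from $\lambda$, so they lie at a positive $L^1$ distance from $f$. Their posterior mass tends to zero almost surely.

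*The other fillers.* If $\lambda\ne1$, the same argument applies by (5). If $\lambda=1$, their members satisfy $\mu\{\tilde g<\lambda\}\le2/K\le2/k_0$.

*Components of $\mathcal M_k$ with $n_k>n$.* The members of the filler component with three tiles have likelihood at least $2^{-n}$. The posterior mass of this group is therefore at most
$$e^9\sum_{k:\,n_k>n}W_k(2e^{\Lambda_k})^n\le e^9\sum_{k:\,n_k>n}2^{-k}\longrightarrow0.$$

*Components of $g\in\mathcal M_k$ with $k\ge k_0$, $n_k\le n$ and $\mu(A(f,g))\ge1/k$.* By (7) and the Borel–Cantelli lemma, almost surely, for large $n$, all the events $\Omega_{n,k}$ with $n_k\le n$ occur. On $\Omega_{n,k}$, inequality (6) gives, for every $g\in\mathcal M_k$ and every member $\tilde g$ of its component,
$$\Big|P_n\log\tilde g-\int f\log g\,d\mu\Big|\le3\eta_k/8.$$
Take $g'$ from Lemma 3(b). Every member of the component of $g$ has a likelihood at most $e^{-n\eta_k/4}$ times that of every member of the component of $g'$. The two components have the same weight, so the first has posterior mass at most $e^{-n\eta_k/4}$. By (7), the whole group has posterior mass at most $1/n$.

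*The remaining components.* Here $g\in\mathcal M_k$ with $k\ge k_0$ and $\mu(A(f,g))<1/k$. We have
$$S\cap\{\tilde g<\lambda\}\ \subset\ Z_{K_k}\cup\big(S\cap\{g<\lambda/2\}\big)\cup A(f,g)\cup\big(S\cap D_{j(g),\varphi(j(g))}(f)\big).$$
Since $K_k\ge k\ge k_0$ and $j(g)\ge k_0$, the measure of this set is at most
$$\frac2{k_0}+\frac2\lambda\Big(\|\tilde g-f\|_1+\frac1{k_0}\Big)+\sup_{j\ge k_0}\mu\big(S\cap D_{j,\varphi(j)}(f)\big).$$

Let $n\to\infty$, using posterior consistency, and then let $k_0\to\infty$, using (1). The right side of (8) tends to zero almost surely. ∎

### 5.4 Proof of Theorem 3

Fix $y\in E$. Given $\xi$, with $y\in V_i$, the map $\theta\mapsto f_{\theta,\xi}(y)$ is smooth, has a nonvanishing gradient, and has range $(0,1/\mu(V_i))$. By **C3**, the value of the density at $y$ has an absolutely continuous law under the prior. The same is then true under the posterior.

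Draw $f$ from $\pi$, and then draw the sample from $f$. Let $\mathcal A$ be a measurable set of densities with $\pi(\mathcal A)>0$. Holding $f$ fixed and integrating over $g$, put
$$U_n=\pi\big(g(y)\ge f(y)\mid X^{(n)}\big),\qquad U_n^{\mathcal A}=\pi\big(g(y)\ge f(y)\mid X^{(n)},\,g\in\mathcal A\big).$$
Given $X^{(n)}$ and the event $f\in\mathcal A$, the law of $f$ is the posterior conditioned on $\mathcal A$. Hence $U_n^{\mathcal A}$ is uniform on $[0,1]$ given $f\in\mathcal A$.

We also have $|U_n-U_n^{\mathcal A}|\le\pi(\mathcal A^c\mid X^{(n)})$. The density $f$ is almost surely a measurable function of the infinite sample. By martingale convergence, this bound tends to zero almost surely on $\{f\in\mathcal A\}$.

Now $U_n<1/2$ exactly when $y\notin\hat G^\pi_{f(y)}$. Writing $q_n(f,y)=\mathbb P_f(y\notin\hat G^\pi_{f(y)})$, we obtain
$$\int_{\mathcal A}q_n(f,y)\,d\pi(f)\to\pi(\mathcal A)/2.$$
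Since $0\le q_n\le1$, it follows that $q_n\to1/2$ weakly in $L^2(\pi\otimes\mu)$.

Let $S_i(f)$ be the set where $f$ takes its $i$-th smallest value. For integers $i,l,N$, let $\mathcal A_{i,l,N}$ consist of the densities $f$ with at least $i$ values such that
$$\int_{S_i(f)}q_n(f,y)\,d\mu(y)\le\Big(\frac12-\frac1l\Big)\mu(S_i(f))\qquad\text{for all } n\ge N.$$
Testing the weak convergence against the indicator of $\{f\in\mathcal A_{i,l,N},\ y\in S_i(f)\}$ shows that $\pi(\mathcal A_{i,l,N})=0$. Taking the countable union proves (2).

Finally, let $Y$ be uniform on $E$ and independent of $f\sim\pi$. Almost every level under the law of $f(Y)$ satisfies (2) for some $f$. This law is absolutely continuous, so these levels include a set of positive Lebesgue measure. Under $\pi_0$, the marks have a positive density, and arbitrarily small tiles occur with positive probability. The law of $f(Y)$ is then equivalent to Lebesgue measure on $(0,\infty)$. ∎

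## 6 Appendix: Proof of Lemma 3

**The constants.** Put $\varepsilon=1/k$, $H=2k+3\lambda$ and
$$I(t)=[t,\lambda-t]\cup[\lambda+t,H].$$
Start from $t_0=\min(\lambda/6,1/k)$. For $r=0,\dots,2k$, choose $u_r\in(0,t_r]$ such that
$$\frac{8u_r}\lambda\le\frac\varepsilon4,\qquad\frac{8u_r}\lambda\,k\log\frac{2k}\lambda\le\frac{\varepsilon^2t_r^2}{16},\tag{9}$$
and set $t_{r+1}=u_r/4$. Let $t_*=t_{2k+1}$, the smallest of these numbers.

Next choose powers $\sigma$ and $\rho$ of $1/4$ such that
$$\rho\le\sigma\le\frac\varepsilon4,\qquad3\rho k\log\frac H{t_*}\le\frac{\sigma t_*^2}{2\lambda}.\tag{10}$$
Then choose an integer $j_0\ge k$ such that
$$\frac1{j_0}\le\frac{t_*}2,\qquad4^{-j_0}\le\min\Big(\rho,\ \frac{4t_*}\lambda,\ \frac{t_*}{2H^2}\Big),\tag{11}$$
and define $j_{i+1}=\varphi(j_i)$. Finally, put
$$\eta_k=\frac12\min\Big(\frac{\sigma t_*^2}{2\lambda},\ \frac{\varepsilon^2t_*^2}{16}\Big)\le\frac1k.$$

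**The densities.** For a density $g$, put
$$a(g)=\mu(G(g)),\qquad j(g)=j_{\lfloor a(g)/\rho\rfloor},\qquad t(g)=t_{\lfloor2k\,a(g)\rfloor}.$$
Let $\mathcal M$ be the set of densities $g$ that are constant on the squares of generation $j(g)$ and take their values in $I(t(g))$. A density with a larger level set may thus use finer squares, and values closer to $\lambda$.

The logarithms of the elements of $\mathcal M$ form a bounded subset of a finite-dimensional space. Let $\mathcal M_k\subset\mathcal M$ be a finite $\eta_k$-net for the distance $\|\log g-\log g'\|_\infty$.

The set $\mathcal M$ contains every density that is constant on the squares of generation $j_0$ and takes its values in $I(t_0)$. Since $j_0\ge k$, $t_0\le1/k$ and $H\ge k$, property (a) follows.

For (b), let $f\in\mathcal B_k$ and $g\in\mathcal M$, and suppose that $A=A(f,g)$ has measure at least $\varepsilon$. By the choice of the net, it suffices to find $g'\in\mathcal M$ with
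$$\int f\log(g'/g)\,d\mu\ge2\eta_k.\tag{12}$$

**A stopped partition.** Write $j=j(g)$, $m=\varphi(j)$, $r=\lfloor2k\,a(g)\rfloor$, $t=t_r$ and $u=u_r$. Among the dyadic squares of generations $j,\dots,m$ on which the average of $f$ exceeds $\lambda-1/j$, take the maximal ones. They partition $E\setminus D_{j,m}(f)$. Adding the squares of generation $m$ in $D_{j,m}(f)$ gives a partition $\mathcal Q$ of $E$.

Let $h\le k$ be the density obtained by averaging $f$ over the squares of $\mathcal Q$. The density $g$ is constant on these squares, and $A$ is a union of them. By (11),
$$h>\lambda-u/2\quad\text{and}\quad h-g\ge t/2\qquad\text{on }A.\tag{13}$$
The set $B=\{g>\lambda,\ h<\lambda-u\}$ is also a union of squares of $\mathcal Q$. We distinguish two cases.

**Case 1: $\mu(B)\ge\varepsilon/4$.** We first improve $g$ by rearranging its values. Draw $\sigma4^m$ squares $Q_l$ of generation $m$ from $A$, uniformly without replacement. Independently, draw the same number of squares $Q'_l$ from $B$ in the same way. Exchange the values of $g$ on $Q_l$ and $Q'_l$, for every $l$. This preserves $\int g\,d\mu$ and $a(g)$, and it changes $\int f\log g\,d\mu$ by
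$$4^{-m}\sum_l\big(f_m(Q_l)-f_m(Q_l')\big)\log\frac{g(Q_l')}{g(Q_l)}.$$
In each term, conditioning on the two squares of $\mathcal Q$ that contain $Q_l$ and $Q'_l$ replaces $f_m$ by $h$. By (13), the expected change is at least
$$\sigma\,\frac u2\,\log\frac{\lambda+t}{\lambda-t}\ \ge\ \frac{\sigma ut}\lambda\ \ge\ \frac{\sigma t_*^2}\lambda.$$
Fix a draw that achieves this gain.

We now spend part of the gain on enlarging the level set. Since $\sigma+3\rho\le\varepsilon$, the unused part of $A$ contains $\rho4^m$ disjoint triples of squares of generation $m$. In each triple, the three values have a sum $s\in[3\lambda/2,3\lambda]$. Replace them by $t$, $t$ and $s-2t$. As $t\le\lambda/6$, the last value lies in $[\lambda+t,H]$.

The resulting density $g'$ is constant on the squares of generation $m$, takes its values in $I(t)$, and has $a(g')=a(g)+\rho$. Thus $j(g')=m$ and $t(g')\le t$, so $g'\in\mathcal M$. The second modification costs at most $3\rho k\log(H/t_*)$. By (10), inequality (12) holds.

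**Case 2: $\mu(B)<\varepsilon/4$.** Here we replace $g$ by a small modification of $h$. Put $t'=t_{r+1}=u/4$ and
$$h^+=\begin{cases}h+2t'&\text{on }\{h<\lambda-u\},\\ h+2u&\text{on }\{h\ge\lambda-u\}.\end{cases}$$
The integral of $h^+$ lies in $(1,1+2u]$, and $h^+\ge\lambda+u$ on $A$.

Replace the value of $h^+$ by $\lambda/2$ on the squares of $\mathcal Q$ in $A$, one at a time, until the integral is at most $1$. This happens because $\lambda\varepsilon/2>2u$. By (11), the union $T$ of the modified squares satisfies
$$\mu(T)\le4u/\lambda+4^{-j}\le8u/\lambda,$$
and the final integral lies in $[1-H4^{-j},1]$. Divide by this integral to obtain a density $g'$. The division raises each value by at most $2H^24^{-j}\le t'$. Hence $g'$ takes its values in $I(t')$, and its level set is $\{h\ge\lambda-u\}\setminus T$.

The set $\{h\ge\lambda-u\}$ contains the disjoint sets $A$ and $G(g)\setminus B$. By (9),
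$$a(g')\ge a(g)+\mu(A)-\mu(B)-\mu(T)\ge a(g)+\varepsilon/2.$$
Since $\varepsilon/2=1/(2k)\ge\rho$, we get $j(g')\ge m$ and $t(g')\le t'$. So $g'\in\mathcal M$.

We have $g'\ge h$ outside $T$, and $g'\ge\lambda/2$ on $T$. By (9),
$$\mathcal J(h,g')\le\mu(T)\,k\log(2k/\lambda)\le\varepsilon^2t^2/16.$$
On the other hand, Pinsker's inequality and (13) give
$$\mathcal J(h,g)\ge\tfrac12\|h-g\|_1^2\ge\varepsilon^2t^2/8.$$
Both $g$ and $g'$ are constant on the squares of $\mathcal Q$. Therefore
$$\int f\log(g'/g)\,d\mu=\mathcal J(h,g)-\mathcal J(h,g')\ge\varepsilon^2t^2/16\ge2\eta_k.$$
This proves (12), and the lemma. ∎

## References

Adams, T.M. and Nobel, A.B. (1998) On density estimation from ergodic processes. *Ann. Probab.*, **26**, 794–804.

Alon, N., Fischer, E., Krivelevich, M. and Szegedy, M. (2000) Efficient testing of large graphs. *Combinatorica*, **20**, 451–476.

Bariletto, N. and Walker, S.G. (2026) Scalable posterior uncertainty for flexible density-based clustering. arXiv:2603.03188.

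Buch, D., Dewaskar, M. and Dunson, D.B. (2024) Bayesian level set clustering. arXiv:2403.04912.

Cadre, B. (2006) Kernel estimation of density level sets. *J. Multivariate Anal.*, **97**, 999–1023.

Cook, S.R., Gelman, A. and Rubin, D.B. (2006) Validation of software for Bayesian models using posterior quantiles. *J. Comput. Graph. Statist.*, **15**, 675–692.

Dembo, A. and Peres, Y. (1994) A topological criterion for hypothesis testing. *Ann. Statist.*, **22**, 106–117.

Devroye, L. (1983) On arbitrarily slow rates of global convergence in density estimation. *Z. Wahrsch. Verw. Gebiete*, **62**, 475–483.

Doob, J.L. (1949) Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, pp. 23–27. Paris: CNRS.

Gayraud, G. and Rousseau, J. Nonparametric Bayesian estimation of level sets. Manuscript, CREST.

Gayraud, G. and Rousseau, J. (2005) Rates of convergence for a Bayesian level set estimation. *Scand. J. Statist.*, **32**, 639–660.

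Ghosal, S., Ghosh, J.K. and Ramamoorthi, R.V. (1999) Posterior consistency of Dirichlet mixtures in density estimation. *Ann. Statist.*, **27**, 143–158.

Ghosal, S., Ghosh, J.K. and van der Vaart, A.W. (2000) Convergence rates of posterior distributions. *Ann. Statist.*, **28**, 500–531.

Greenberg, S. and Mohri, M. (2014) Tight lower bound on the probability of a binomial exceeding its expectation. *Statist. Probab. Lett.*, **86**, 91–98.

Le Cam, L. and Schwartz, L. (1960) A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.*, **31**, 140–150.

Mason, D.M. and Polonik, W. (2009) Asymptotic normality of plug-in level set estimates. *Ann. Appl. Probab.*, **19**, 1108–1142.

Rigollet, P. and Vert, R. (2009) Optimal rates for plug-in estimators of density level sets. *Bernoulli*, **15**, 1154–1178.

Tsybakov, A.B. (1997) On nonparametric estimation of density level sets. *Ann. Statist.*, **25**, 948–969.
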